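\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{propo}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Rh}{\widehat{\mathcal{R}}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\FDR}{\mathrm{FDR}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Distributed Multiple Testing with Overlapping Hypotheses:\\ The Communication Cost of Matching the Global BH Procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Methods that control the false discovery rate (FDR) in a network from short local summaries assume that no two nodes test the same hypothesis. We study networks in which the nodes' hypotheses overlap arbitrarily and the reported list is the union of the local discoveries. The benchmark is the Benjamini-Hochberg (BH) threshold that counts each of the $m$ hypotheses at most once. No method based on unlabeled p-values can match it in general while controlling the FDR. Given a shared random seed and the total number of tests, we construct a one-shot method that controls the FDR at level $\alpha$ in finite samples for independent hypotheses. With probability at least $1-\delta$, its list lies between the benchmark lists at levels $(1-\eps)\alpha$ and $\alpha$. For $\delta\le\min\{\alpha,\eps\}$ it uses $O(\eps^{-2}\log m\,\log(\delta^{-1}\log m))$ bits per node, and interaction lowers this to $O(\eps^{-2}\log m\,\log\delta^{-1})$. Both orders are optimal when two nodes share $m^{2/3}$ hypotheses, $\eps$ is small, and $m$ is large relative to $1/\eps$ and $\log(1/\delta)$. For two fully overlapping nodes, $\alpha\le1/4$ and large $m$, order $\eps^{-2}/\log(1/\eps)$ bits are needed even if we ask only for FDR control and a power loss of at most $\eps$.
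\end{abstract}

\section{Introduction}
The Benjamini-Hochberg (BH) procedure~\cite{bh} sets its threshold by comparing the expected number of false discoveries with the number of discoveries. When the p-values are stored at different nodes, the second quantity has to be obtained by communication. The QuTE algorithm~\cite{qute} does this by forwarding p-values. Pournaderi and Xiang~\cite{px} showed that two numbers per node suffice to reach the global BH threshold asymptotically, under a common alternative distribution and consistent estimation of the null proportions. Sample-and-forward~\cite{saf} gives finite-sample control of the false discovery rate (FDR) from a few values of each local empirical CDF. Greedy aggregation~\cite{px2} and its finite-sample versions~\cite{p26} use local histograms to select rejection regions.

In all of these works each hypothesis belongs to one node, so discoveries can be counted by addition. This fails when sensors cover the same locations or laboratories screen the same genes. True discoveries then tend to recur across nodes, while false ones tend to differ. Suppose that $N$ lists each have false discovery proportion $\alpha$, and that they have all their true discoveries and none of their false ones in common. Their union has false discovery proportion $N\alpha/(N\alpha+1-\alpha)$. For the values $N=50$ and $\alpha=0.2$ used in~\cite{px}, this is $0.93$. The effect is well known in proteomics, where it is corrected centrally~\cite{savitski}. Knockoff aggregation~\cite{su} treats shared hypotheses in a distributed setting, but its messages grow linearly with the number of hypotheses.

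We ask the question of~\cite{px} for overlapping nodes: how much communication does it take to attain the global BH performance? The benchmark is a common threshold whose discoveries are counted without repetition. A protocol \emph{matches} it if, with probability at least $1-\delta$, its list lies between the benchmark lists at levels $(1-\eps)\alpha$ and $\alpha$. The nodes share a random seed and know the total number of tests. We obtain the following results for $m$ hypotheses.
\begin{itemize}
\item Thresholds computed from unlabeled p-values, as in~\cite{px,saf}, cannot in general both match the benchmark and control the FDR, whatever the bit budget (Proposition~\ref{prop:blind}).
\item If distinct hypotheses are independent and $\delta\le\min\{\alpha,\eps\}$, matching with finite-sample FDR control is possible at a cost per node of order
\begin{equation}\label{eq:rates}
\frac{\log m}{\eps^2}\log\frac{\log m}{\delta}\quad\text{(one-shot)},\qquad
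\frac{\log m}{\eps^2}\log\frac1\delta\quad\text{(interactive)}.
\end{equation}
This holds for any number of nodes, any overlap pattern and any alternatives (Theorems~\ref{thm:one} and~\ref{thm:int}).
\item Both orders are necessary for matching when two nodes share $m^{2/3}$ hypotheses, $\eps$ and $\delta$ are small, and $\eps^{-2}\log(2m/\delta)\le\sqrt m$ (Theorem~\ref{thm:low}).
\item A nearly quadratic cost in $1/\eps$ remains if matching is replaced by a guarantee on power, for two fully overlapping nodes with $\alpha\le1/4$, small $\eps$ and $m\ge2\eps^{-4}$ (Theorem~\ref{thm:power}).
\end{itemize}

Our messages are minima over random sets, a classical way to count distinct elements~\cite{fm,cohen}. The closest algorithmic problem is counting distinct elements in sliding windows, where the bounds of~\cite{bglwz} differ by factors $\log(1/\eps)$ and $\log\log m$. We avoid the first factor by combining multilevel sampling~\cite{giles} with the fact that the BH threshold is a last crossing. We show that the second is needed by one-shot protocols for our problem; a similar effect for multiple instances appears in~\cite{mwy}. The lower bounds build on the link between distinct elements and Hamming distance~\cite{iw}, an inequality from~\cite{hlps}, and a direct-sum argument from~\cite{br}. The bound under a power guarantee involves events of small probability. For these we prove a convexity lemma in the appendix.

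Section~II formulates the problem. Section~III gives the protocols and their analysis, and Section~IV gives the lower bounds.

\section{Background and Problem Settings}
\subsection{False Discovery Rate Control with Overlapping Hypotheses}
There are $m\ge2$ hypotheses, indexed by $[m]=\{1,\dots,m\}$, and $N$ nodes. Node $i$ holds a p-value $P_v^{(i)}$ for each $v$ in a set $S_i$, where $\bigcup_iS_i=[m]$. Let $d_v$ be the number of nodes that test $v$, and let $M=\sum_vd_v=\sum_i|S_i|$. Each node rejects a subset of its own hypotheses, and $\Rh$ denotes the union of these subsets. With $\mathcal H_0$ the set of true nulls and $m_1=m-|\mathcal H_0|$,
\[
\FDR=\E\,\frac{|\Rh\cap\mathcal H_0|}{|\Rh|\vee1},\qquad
\text{power}=\E\,\frac{|\Rh\setminus\mathcal H_0|}{m_1\vee1}.
\]
The ratio inside the first expectation is the false discovery proportion (FDP).

\begin{assumption}\label{ass}
For each $v\in\mathcal H_0$, every p-value of $v$ satisfies $\Pb(P_v^{(i)}\le t)\le t$ for all $t\ge0$, and the p-values of $v$ are jointly independent of the p-values of all other hypotheses.
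\end{assumption}
The p-values of one hypothesis may be arbitrarily dependent, so nodes may share measurements. A false null may produce a signal at some nodes and none at others.

Put $P_v=\min_{i:v\in S_i}P_v^{(i)}$. A common threshold $t$ yields $D(t)=|\{v:P_v\le t\}|$ discoveries, and on average at most $Mt$ false ones. The \emph{global BH procedure} at level $a$ is therefore
\[
\hat k(a)=\max\{k\in\{0,\dots,m\}:D(ak/M)\ge k\},\qquad
\tau(a)=\frac{a\hat k(a)}M,\qquad
\Rc(a)=\{v:P_v\le\tau(a)\}.
\]
For disjoint sets $S_i$ this is the pooled BH procedure of~\cite{px}. In general it is the weighted BH procedure~\cite{grw} applied to the Bonferroni combinations $d_vP_v$, with weights $md_v/M$. Since $D$ is nondecreasing and integer valued, taking $k=\lceil Mt/a\rceil$ gives
\begin{equation}\label{eq:cross}
D(t)\ge Mt/a\quad\Longrightarrow\quad t\le\tau(a).
\end{equation}

\subsection{Distributed Problem Setting}
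The nodes are linked to a center node. All parties know $m$ and $M$, and they share a random seed that is independent of the data and includes any private randomness. Our protocols need no further knowledge of the other nodes' sets, while the lower bounds hold even if all the sets are public. On each link, the next speaker is determined by the seed and the earlier bits on that link. The \emph{cost} $B$ is the largest number of bits carried by a link, in both directions together and in the worst case. A protocol is \emph{one-shot} if, as in~\cite{px}, the nodes send one message each, the center broadcasts a reply, and the nodes decide.

Fix $\alpha,\eps,\delta\in(0,1)$, and write $a=(1-\eps)\alpha$ from now on. A protocol \emph{$(\eps,\delta)$-matches} the global BH procedure if, for every array of p-values,
\[
\Pb\big(\Rc(a)\subseteq\Rh\subseteq\Rc(\alpha)\big)\ge1-\delta ,
\]
where the probability is over the seed. Logarithms are natural unless marked otherwise, and $c,C$ are positive absolute constants that may change between occurrences.

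Call a protocol \emph{label-blind} if each node $i$ rejects its p-values that are at most some $T_i$, and $(T_1,\dots,T_N)$ is a function of the seed and the $N$ unordered lists of local p-values. The methods of~\cite{px,saf} are label-blind, and so is BH applied to all $M$ p-values.

\begin{propo}\label{prop:blind}
Fix $N\ge2$ and let $S_i=[m]$ for all $i$. For any sequence of label-blind protocols that $(\eps,\delta)$-match the global BH procedure, the worst-case FDR under Assumption~\ref{ass} is at least $(1-\delta)Na/(1+Na)-o(1)$ as $m\to\infty$.
\end{propo}
\begin{proof}
Let $k=\lfloor\sqrt m\rfloor$ and $t=ak/m$. Node $i$ has p-value $t$ on a set $A_i$ of $k$ false nulls. All other p-values are independent and uniform, and the hypotheses outside $\bigcup_iA_i$ are true nulls. The law of $(T_1,\dots,T_N)$ does not depend on the sets $A_i$.

First take the $A_i$ disjoint. Then $D(t)\ge Nk=Mt/a$, so $\Rc(a)$ contains every $A_i$. With probability $1-o(1)$, each $A_i$ has a member whose p-values at all other nodes exceed $1/2$. Matching thus forces the event
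\[
\{\min_iT_i\ge t\}\cup\{\max_iT_i>1/2\}
\]
to have probability at least $1-\delta-o(1)$.

Now take the $A_i$ equal. On this event, the law of large numbers gives at least $(1-o_{\Pb}(1))Nak$ false discoveries. There are at most $k$ true ones, and the claim follows.
\end{proof}

\section{Communication-Efficient Distributed BH with Overlap}
\subsection{Algorithm}
Rescale the p-values to $z_v^{(i)}=MP_v^{(i)}/a$ and $z_v=MP_v/a$, and let $\widetilde D(x)=|\{v:z_v\le x\}|$. The \emph{scales} are $k=1,2,4,\dots,2^{L-1}$, where $L=\lceil\log_2m\rceil+1$. The \emph{resolutions} are $r=0,\dots,J$. Set
\begin{gather*}
J=\lceil\log_2(34/\eps)\rceil,\qquad \gamma=2^{-J},\qquad
\delta'=\min\{\delta,\alpha\eps/2\},\qquad \lambda=\log(3L/\delta'),\\
c_r=\gamma\,2^{r/4}/60,\qquad s_r=\lceil(\lambda+2r)/c_r^2\rceil .
\end{gather*}
For each pair $(k,r)$ the seed provides $s_r$ independent random sets $A\subseteq[m]$. Each set contains each hypothesis independently with probability $1-e^{-1/k}$. Let $Z_A=\min_{v\in A}z_v/k$, with $\min\varnothing=\infty$.

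A \emph{candidate} at scale $k$ is a number $x=ku$, where $u\in(1/2,1]$ is a multiple of $\gamma$. Write $u_r$ for $u$ rounded up to a multiple of $2^{-r}$, so that $u_0=1$ and $u_J=u$. Put $u_{-1}=\infty$. The method has three steps.
\begin{itemize}
\item[(1)] \textbf{Collect minima}: For each set $A$ belonging to $(k,r)$, node $i$ reports the smallest element of $\{2^{-r},2\cdot2^{-r},\dots,1,\infty\}$ that is at least $\min_{v\in A\cap S_i}z_v^{(i)}/k$. This takes $r+1$ bits.
\item[(2)] \textbf{Estimate the global threshold}: The center takes the minimum of the $N$ reports for each set, which is $Z_A$ rounded in the same way. For each candidate $ku$ and each $r$, it computes the fraction $\hat\Delta_r$ of the sets belonging to $(k,r)$ with $u_r<Z_A\le u_{r-1}$. The candidate \emph{passes} if
\begin{equation}\label{eq:test}
\sum_{r=0}^JU_r\le e^{-u}+2\gamma,\qquad\text{where }U_r=\big(\hat\Delta_r^{1/2}+2c_r\big)^2 .
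\end{equation}
The center broadcasts the largest passing candidate $\hat x$.
\item[(3)] \textbf{Reject locally}: Node $i$ rejects $\{v\in S_i:z_v^{(i)}\le\hat x\}$. If no candidate passes, nothing is rejected.
\end{itemize}

\subsection{Estimation of the Number of Distinct Discoveries}
In this subsection the p-values are fixed. For a candidate $ku$ and a random set $A$ at scale $k$, let $\Delta_r=\Pb(u_r<Z_A\le u_{r-1})$. Then
\begin{equation}\label{eq:tele}
\sum_{r=0}^J\Delta_r=\Pb(Z_A>u)=e^{-\widetilde D(ku)/k}.
\end{equation}
The fine resolutions use too few sets to estimate this sum accurately at every candidate. They suffice at the BH threshold, because $\widetilde D(y)$ stays below $y$ after its last crossing, and this forces $\Delta_r$ to decay geometrically.

\begin{lemma}\label{lem:scale}
For each scale $k$ there is an event $\Ec_k$ of probability at least $1-3e^{-\lambda}$ on which all candidates at that scale satisfy
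\begin{equation}\label{eq:ucb}
\big(\Delta_r^{1/2}+c_r\big)^2\le U_r\le\big(\Delta_r^{1/2}+3c_r\big)^2,\qquad 0\le r\le J .
\end{equation}
On $\Ec_k$ the following hold.
\begin{itemize}
\item[(a)] Every passing candidate $x$ at scale $k$ has $\widetilde D(x)\ge(1-\eps/2)x$.
\item[(b)] If $k/2<\hat k(a)\le k$, the smallest candidate $x\ge\hat k(a)$ passes.
\end{itemize}
The same is true for any $\lambda>0$, and with all the $c_r$ multiplied by a common factor in $(0,1]$.
\end{lemma}
\begin{proof}
Let $\hat p$ be the success frequency in $s$ Bernoulli$(p)$ trials. The binary relative entropy of $q$ from $p$ is at least $(\sqrt q-\sqrt p)^2$, so the Chernoff bound gives
\[
\Pb\big(|\sqrt{\hat p}-\sqrt p|>y\big)\le2e^{-sy^2}.
\]
As $u$ varies, at most $2^r$ nonempty intervals $(u_r,u_{r-1}]$ occur. Let $\Ec_k$ be the event that $|\hat\Delta_r^{1/2}-\Delta_r^{1/2}|\le c_r$ for all of them and all $r$. Then $\Pb(\Ec_k^c)\le\sum_r2^{r+1}e^{-\lambda-2r}\le3e^{-\lambda}$, and \eqref{eq:ucb} holds on $\Ec_k$.

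For (a), \eqref{eq:test}--\eqref{eq:ucb} give $e^{-\widetilde D(x)/k}\le e^{-u}+2\gamma$. Since $1/2<u\le1$ and $\gamma\le\eps/34$,
\[
\widetilde D(x)/k\ge u-\log(1+2\gamma e^u)\ge(1-4e\gamma)u\ge(1-\eps/2)u .
\]

For (b), write $x^*=\hat k(a)$. We have $\widetilde D(x^*)\ge x^*$, and \eqref{eq:cross} gives $\widetilde D(y)<y$ for all $y>x^*$. Hence $x^*\le\widetilde D(y)\le y$ for all $y\ge x^*$. For the candidate in question, $u_r$ equals $x^*/k$ rounded up to a multiple of $2^{-r}$. Thus, for $r\ge1$,
\[
\Delta_r\le\frac{\widetilde D(ku_{r-1})-\widetilde D(ku_r)}k\le u_{r-1}-\frac{x^*}k\le2^{1-r},
\]
and the final bound is trivial for $r=0$. By \eqref{eq:tele}, $\sum_r\Delta_r\le e^{-x^*/k}\le e^{-u}+\gamma$. Finally, \eqref{eq:ucb} gives
\[
\sum_r(U_r-\Delta_r)\le\sum_r\big(6c_r2^{(1-r)/2}+9c_r^2\big)
\le\frac{\sqrt2\,\gamma}{10(1-2^{-1/4})}+\frac{\gamma^{3/2}}{400(1-2^{-1/2})}\le\gamma .
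\]
So \eqref{eq:test} holds.
\end{proof}

\subsection{FDR Control and Matching of the Global BH}
\begin{theorem}\label{thm:one}
For any $N$ and any sets $S_i$, the one-shot method $(\eps,\delta)$-matches the global BH procedure at cost $O(\eps^{-2}L\log(L/\delta'))$. Under Assumption~\ref{ass} it has $\FDR\le\alpha$.
\end{theorem}
\begin{proof}
Each node sends $L\sum_r(r+1)s_r=O(L\lambda\gamma^{-2})$ bits, because $\sum_r(r+1)^22^{-r/2}<\infty$. The broadcast takes $O(\log(L/\gamma))$ bits.

For every input, the event $\Ec=\bigcap_k\Ec_k$ has probability at least $1-\delta'$. On $\Ec$, Lemma~\ref{lem:scale}(b) gives $\Rc(a)\subseteq\Rh$; note that $\Rc(a)$ is empty if $\hat k(a)=0$. If some candidate passes, part (a) gives
\begin{equation}\label{eq:self}
|\Rh|=D(a\hat x/M)\ge(1-\eps/2)\hat x\ge a\hat x/\alpha .
\end{equation}
Then $\Rh\subseteq\Rc(\alpha)$ by \eqref{eq:cross} at level $\alpha$.

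To bound the FDR, fix $v\in\mathcal H_0$ and let $\hat x_v$ be the output when $z_v$ is replaced by $0$. Whether a candidate $x$ passes depends on $z_v$ only through the indicators $\ind\{z_v\le y\}$ with $y\ge x$. Therefore $z_v\le\hat x$ implies $\hat x=\hat x_v$. Moreover, $\hat x_v$ is independent of $z_v$, and $\Pb(z_v\le x)\le d_vax/M$. Reading a ratio as zero when no candidate passes, we obtain
\begin{equation}\label{eq:loo}
\E\,\frac{\ind\{z_v\le\hat x\}}{\hat x}\le\E\,\frac{\ind\{z_v\le\hat x_v\}}{\hat x_v}\le\frac{d_va}M .
\end{equation}
Use \eqref{eq:self} on $\Ec$, and bound the FDP by one on $\Ec^c$. This gives
\[
\FDR\le\frac{a}{1-\eps/2}+\delta'\le(1-\eps/2)\alpha+\frac{\alpha\eps}2=\alpha .\qedhere
\]
\end{proof}

The factor $\log L$ comes from requiring accuracy at all scales at once. With interaction, the center can request extra accuracy only where it is needed.

\begin{theorem}\label{thm:int}
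There is an interactive protocol with the guarantees of Theorem~\ref{thm:one} and cost $O(\eps^{-2}L\log(1/\delta'))$.
\end{theorem}
\begin{proof}
Use stages $g=0,\dots,G$, where $G=\lceil(\log L)/4\rceil$. Stage $g$ runs the test \eqref{eq:test} on fresh sets, with $3^{-g}c_r$ in place of $c_r$ and $\log(12/\delta')+4g$ in place of $\lambda$. Its event $\Ec_{k,g}$ from Lemma~\ref{lem:scale} fails with probability at most $\delta'e^{-4g}/4$. Let $\hat x$ be the largest candidate that passes every stage.

The proof of \eqref{eq:loo} is unchanged. Stage $G$ ensures \eqref{eq:self}, except with probability $L\delta'e^{-4G}/4\le\delta'/4$. The candidate of Lemma~\ref{lem:scale}(b) passes all stages, except with probability $\delta'/3$.

To find $\hat x$, the center visits the scales in decreasing order. At each scale it requests stages while some candidate survives, and it stops when a candidate survives stage $G$. Stage $g$ at one scale costs $O(10^gb_0)$ bits, where $b_0=\eps^{-2}\log(1/\delta')$. All the runs of stage $0$, together with all the stages at the stopping scale, cost $O((L+10^G)b_0)=O(Lb_0)$.

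At any other scale $k$, stage $g+1$ is run only if some candidate passes stage $g$ and fails a stage $h>g$. By \eqref{eq:ucb} this cannot happen on $\Ec_{k,g}\cap\Ec_{k,h}$, since $3\cdot3^{-h}\le3^{-g}$. It therefore has probability at most $\delta'e^{-4g}$. The expected cost of all these extra stages is $O(\delta'Lb_0)$.

By Markov's inequality, the total cost exceeds $CLb_0$ with probability at most $\delta'/3$. In that case the center aborts and nothing is rejected, which cannot increase the FDP. The three failure probabilities sum to less than $\delta'$, and we conclude as in Theorem~\ref{thm:one}.
\end{proof}

If $\delta\le\min\{\alpha,\eps\}$, then $\delta'\ge\delta^2/2$. For $\delta\le1/2$ the two costs are then those in \eqref{eq:rates}.

\begin{remark}
Taking minima is unaffected by order and repetition. In any connected network, the nodes can repeatedly exchange the entrywise minimum of the reports they have seen. After a number of rounds equal to the diameter, each node computes the one-shot $\hat x$ itself. The message length stays the same, and no center or spanning tree is needed.
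\end{remark}

\section{Lower Bounds}
A pair of fair bits has \emph{correlation} $\rho$ if the two bits agree with probability $(1+\rho)/2$. We use the following result of Hadar, Liu, Polyanskiy and Shayevitz.

\begin{lemma}[\cite{hlps}]\label{lem:hlps}
Let $(X,Y)$ consist of i.i.d.\ pairs of fair bits with correlation $\rho$. Let $\Pi$ be the transcript of an interactive protocol, possibly with private randomness, between a party holding $X$ and a party holding $Y$. Let $Q_\rho$ be its law, and let $Q_0$ be its law when $X$ and $Y$ are independent. Then
\[
\mathrm{KL}(Q_\rho\|Q_0)\le I(X;Y)-I(X;Y\mid\Pi)\le\rho^2I(\Pi;X,Y).
\]
\end{lemma}
For a single message $W$ sent by the holder of $X$, the second inequality reads $I(W;Y)\le\rho^2I(W;X)$. In general, the middle term equals $I(\Pi;X,Y)-I(\Pi;X\mid Y)-I(\Pi;Y\mid X)$. Rearranging gives
\begin{equation}\label{eq:internal}
\mathrm{KL}(Q_\rho\|Q_0)\le\frac{\rho^2}{1-\rho^2}\big(I(\Pi;X\mid Y)+I(\Pi;Y\mid X)\big).
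\end{equation}

\subsection{The Cost of Matching}
\begin{theorem}\label{thm:low}
Let $\eps\le1/64$, $\delta\le1/20$ and $\eps^{-2}\log(2m/\delta)\le\sqrt m$, with $m$ larger than an absolute constant. Suppose that two nodes share at least $m^{2/3}$ hypotheses. Every protocol that $(\eps,\delta)$-matches the global BH procedure has cost
\[
B\ge c\,\eps^{-2}\log m\,\log(1/\delta).
\]
If the protocol is one-shot, then $B\ge c\,\eps^{-2}\log m\,\log(\delta^{-1}\log m)$.
\end{theorem}
\begin{proof}
\emph{Construction.} Call the two nodes $1$ and $2$. Put
\[
\rho=32\eps,\qquad n=\lceil\eps^{-2}\log(2m/\delta)\rceil,\qquad K=\lfloor\log_2(m^{2/3}/n)\rfloor-1\ge c\log m .
\]
Among the shared hypotheses choose $K$ disjoint blocks, where block $l$ consists of $n$ groups of $2^l$ hypotheses. The first $l$ blocks contain $w_l=n(2^{l+1}-2)\le m^{2/3}$ hypotheses, at least half of which lie in block $l$.

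Each group has an independent pair of fair bits, one for each of the two nodes. Let $X_l$ and $Y_l$ collect the bits of block $l$. Fix $\rho_0\in\{0,\rho\}$. Under $\Pb_0$ all pairs have correlation $\rho_0$. Under $\Pb_l$ the correlation in block $l$ is lowered to $\rho_0-\rho$. Put $\mu=(3-\rho_0)/4$ and $t_l=\alpha(\mu+2\eps)w_l/M$. A node assigns the p-value $t_l$ to every hypothesis in a group of block $l$ for which its bit is $1$. All other p-values in the network equal $1$.

The fraction of groups in a block that have at least one bit equal to $1$ has mean $\mu$, or $\mu+8\eps$ in the modified block. By Hoeffding's inequality, all $K$ fractions are within $\eps$ of their means, except with probability $2Ke^{-2n\eps^2}\le\delta$. Suppose that they are. Under $\Pb_0$ we have $D(t_l)\le(\mu+\eps)w_l<Mt_l/\alpha$ for every $l$, so $\Rc(\alpha)=\varnothing$. Under $\Pb_l$ we have $D(t_l)\ge(\mu+3\eps)w_l\ge Mt_l/a$, so $\Rc(a)\ne\varnothing$. Consequently,
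\begin{equation}\label{eq:dist}
\Pb_0(\Rh\ne\varnothing)\le2\delta,\qquad \Pb_l(\Rh=\varnothing)\le2\delta\quad(1\le l\le K).
\end{equation}

\emph{Interactive protocols.} Take $\rho_0=\rho$. Regard node $1$ as one party and the rest of the network as the other. Let $\Pi$ be the transcript between them, followed by one bit from each party saying whether it rejects anything. All information quantities below are conditional on the seed. By \eqref{eq:dist} and data processing, the divergence of the law of $\Pi$ under $\Pb_0$ from its law under $\Pb_l$ is at least
\[
(1-4\delta)\log\frac{1-2\delta}{2\delta}\ge\frac12\log\frac1\delta .
\]

Condition also on $(X_{<l},Y_{>l})$. This variable has the same law under $\Pb_0$ and $\Pb_l$, so conditioning cannot decrease the divergence. The parties can now generate $X_{>l}$ and $Y_{<l}$ privately, and \eqref{eq:internal} applies to block $l$. Hence, under $\Pb_0$,
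\[
\frac12\log\frac1\delta\le\frac{\rho^2}{1-\rho^2}\big(I(\Pi;X_l\mid X_{<l},Y_{\ge l})+I(\Pi;Y_l\mid X_{\le l},Y_{>l})\big).
\]
The blocks are independent, so the first information term is at most $I(\Pi;X_l\mid X_{<l},Y)$. These bounds sum over $l$ to $I(\Pi;X\mid Y)\le B+2$. The second term is symmetric. Therefore $K\log(1/\delta)\le C\eps^2(B+2)$, which proves the first claim.

\emph{One-shot protocols.} Take $\rho_0=0$, fix the seed, and let $W$ be the message of node $1$. The likelihood ratio of $(W,Y)$ under $\Pb_l$ with respect to $\Pb_0$ is a function $\Lambda_l$ of $(W,Y_l)$. Under $\Pb_0$ and given $W$, the $\Lambda_l$ are independent with mean one. Lemma~\ref{lem:hlps} and the independence of the $X_l$ give
\[
\sum_l\E_0[\Lambda_l\log\Lambda_l]=\sum_lI_{\Pb_l}(W;Y_l)\le\rho^2\sum_lI(W;X_l)\le\rho^2B .
\]

Let $\Lambda_l'=\Lambda_l\ind\{\Lambda_l\le\sqrt K\}$. Since $x\log x\ge-1$,
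\[
\frac1K\sum_l\E_0[\Lambda_l-\Lambda_l']\le\frac{2(\rho^2B/K+1)}{\log K},\qquad
\Var_0\Big(\frac1K\sum_l\Lambda_l'\,\Big|\,W\Big)\le K^{-1/2}.
\]
Put $\bar\Pb=K^{-1}\sum_l\Pb_l$. The total variation distance between the laws of $(W,Y)$ under $\Pb_0$ and $\bar\Pb$ is then
\[
\E_0\Big(1-\frac1K\sum_l\Lambda_l\Big)_+\le\eta:=\frac{2(\rho^2B/K+1)}{\log K}+K^{-1/4}.
\]

The decisions of all nodes other than node $1$ are functions of $(W,Y)$. The decision of node $1$ is a function of $X$ and the message of node $2$, and the same bound applies to that pair. Averaging over the seed and using \eqref{eq:dist}, we get $1-2\delta\le2(2\delta+\eta)$, so $\eta\ge0.35$. If $K$ exceeds an absolute constant, this gives $B\ge c\,\eps^{-2}K\log K$. For smaller $K$, that inequality follows from the first claim. Averaging the two lower bounds on $B$ completes the proof.
\end{proof}

\subsection{The Cost of FDR Control with Near-Global Power}
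A protocol could have good power without reproducing the global list. The next result allows arbitrary rejection rules and any number of rounds. It requires guarantees only under \emph{mixture models}. In such a model the hypotheses are i.i.d., each is null with probability $r_0$, and its pair of p-values is uniform on $[0,1]^2$ under the null and has an arbitrary common law otherwise.

\begin{theorem}\label{thm:power}
Let $N=2$, $S_1=S_2=[m]$, $\alpha\le1/4$ and $m\ge2\eps^{-4}$, with $\eps$ smaller than an absolute constant. Suppose that under every mixture model a protocol has $\FDR\le\alpha$, and has power at least that of $\Rc(a)$ minus $\eps$. Then its cost satisfies $B\ge c\,\eps^{-2}/\log(1/\eps)$.
\end{theorem}
\begin{proof}
\emph{Construction.} Let $t=\frac38\eps\alpha(1-\eps)^2$ and $\rho\in[0,1/2]$. Put each hypothesis in a set $\Gamma$ independently with probability $\eps$. Members of $\Gamma$ receive independent pairs of fair bits with correlation $\rho$, and the other hypotheses receive $(0,0)$. Given the bits, the p-values are independent. Each is uniform on $[0,t]$ if the node's bit is $1$, and uniform on $(t,1]$ otherwise. The set $\Uc=\{v:P_v\le t\}\subseteq\Gamma$ contains each hypothesis with probability $\omega=\eps(3-\rho)/4$.

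Let $r_0=(1-\omega)/(1-t)^2$. The density of a pair of p-values is constant on each of the four cells defined by $t$, and it equals $r_0$ on $(t,1]^2$. Each of the other three cells has probability at least $\eps/8$, while $r_0$ times its area is at most $t$. Hence the ratio $q_v$ of $r_0$ to the density at the p-values of $v$ satisfies
\[
q_v=1\quad(v\notin\Uc),\qquad q_v\le3\alpha\le3/4\quad(v\in\Uc).
\]
Declare each $v$ null independently with probability $q_v$. The result is a mixture model with null probability $r_0$, and all its false nulls lie in $\Uc$. Define
\[
f(\rho)=\E_\rho\,\frac{|\Uc\setminus\Rh|}{|\Gamma|\vee1}.
\]

\emph{Power makes $f(0)$ small.} At $\rho=0$ we have $Mt/a=(1-\eps)\E|\Uc|$. By Chebyshev's inequality and \eqref{eq:cross}, $\Uc\subseteq\Rc(a)$ except with probability $4/(3\eps^3m)\le\eps$. The expected fraction of false nulls that the protocol misses is thus at most $2\eps$. Each member of $\Uc\setminus\Rh$ is a false null with conditional probability at least $1/4$, and $m_1\le|\Gamma|$. So $f(0)\le8\eps$.

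\emph{FDR control makes $f(\rho)$ large.} We have
\[
\E[q_v\mid v\in\Uc]=\frac{r_0(2t-t^2)}\omega\ge\frac{2t(1-\omega)}\omega\ge\alpha(1+\rho/3-4\eps).
\]
By Chebyshev's inequality, the event $\{|\Uc|\ge\eps m/2,\ |\Gamma|\le2\eps m\}$ has probability at least $1-\eps$. Put $\zeta=|\Uc\setminus\Rh|/(|\Uc|\vee1)$. Given the data and the seed, the mean FDP is the average of $q_v$ over $\Rh$, or zero if $\Rh$ is empty. As $q_v=1$ outside $\Uc$, this mean is at least
\[
\frac{1}{|\Uc|\vee1}\sum_{v\in\Uc\cap\Rh}q_v\ge\frac1{|\Uc|\vee1}\sum_{v\in\Uc}q_v-3\alpha\zeta .
\]
Taking expectations gives $\alpha\ge(1-\eps)\alpha(1+\rho/3-4\eps)-3\alpha\E\zeta$, so $\E\zeta\ge\rho/9-2\eps$. On the event above, $|\Uc|\ge|\Gamma|/4$. Hence
\[
f(\rho)\ge(\E\zeta-\eps)/4\ge\rho/36-\eps .
\]

\emph{Conclusion.} Add to the seed the set $\Gamma$, the uniform variables that place the p-values inside their cells, and a uniformly chosen member of $\Gamma$. Node $1$ and the rest of the network can run the protocol on their bits and then, with three more bits, announce whether that member lies in $\Uc\setminus\Rh$. They accept if it does, which has probability $f(\rho)$. Let them also accept outright with probability $\eps$, and put $g=\log(\eps+(1-\eps)f)$.

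We have $\log\eps\le g\le0$. Lemma~\ref{lem:convex} in the appendix shows that $g(\rho)+\beta\rho^2$ is convex on $[0,1/2]$, where $\beta=C(B+\log(1/\eps))$. At $\rho_1=1000\eps$, the bounds on $f$ give $g(\rho_1)-g(0)\ge\log(26/9)>1$. For small $\eps$, the point $\rho_2=2\rho_1\log(1/\eps)$ lies in $[\rho_1,1/2]$. Comparing the slopes of the chords from $0$ gives
\[
\frac1{\rho_1}\le\frac{g(\rho_2)-g(0)}{\rho_2}+\beta\rho_2\le\frac1{2\rho_1}+\beta\rho_2 .
\]
Thus $\beta\ge1/(4\rho_1^2\log(1/\eps))$, which proves the theorem.
\end{proof}

\begin{remark}
The method of Theorem~\ref{thm:one} with $\delta=\eps$ meets both requirements of Theorem~\ref{thm:power}. When $m$ is polynomial in $1/\eps$, the optimal cost in that setting is therefore $\eps^{-2}$ up to logarithmic factors. For disjoint nodes, sample-and-forward~\cite{saf} on a geometric grid of ratio $1/(1-\eps)$ gives the same guarantees with $O(\eps^{-1}\log^2m)$ bits. The quadratic cost is thus caused by the overlap. It arises even though the two nodes in the proof have the same null proportion and the same marginal alternative.
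\end{remark}

\section{Discussion}
When hypotheses are shared, the local p-value distributions no longer determine the global BH threshold. Messages of polylogarithmic length still recover it to any fixed accuracy in the level, with finite-sample FDR control. Equation~\eqref{eq:rates} gives their optimal length in the regime of Theorem~\ref{thm:low} with $\delta\le\min\{\alpha,\eps\}$.

Three limitations remain. First, the constants in the algorithm were chosen to keep the proofs short and are too large for moderate $m$. Second, the benchmark uses the smallest p-value of each hypothesis, and we make no comparison with rules such as Fisher's that add up weak evidence across nodes. Third, the factor $\log m$ is shown to be necessary for matching only. We have not determined the dependence on $m$ under the power criterion of Theorem~\ref{thm:power}.

\appendix
The following lemma limits how fast a small acceptance probability can grow with the correlation and then level off. The idea of controlling inner products on large rectangles comes from the lower bounds for the gap-Hamming problem~\cite{cr,sherstov,vidick}. We use the Hanson-Wright inequality~\cite{rv} in this form: if $x$ is uniform on $\{\pm1\}^n$ and $H$ is symmetric with operator norm at most one, then for $y>0$,
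\[
\Pb(|x^\top Hx-\tr H|>y)\le2\exp\big(-c\min\{y^2/\|H\|_F^2,\,y\}\big).
\]

\begin{lemma}\label{lem:convex}
Two parties with a shared seed hold i.i.d.\ pairs of fair bits with correlation $\rho$. The number of pairs is bounded and may depend on the seed. They exchange at most $b$ bits, and the seed and transcript determine whether they accept. If the acceptance probability $F(\rho)$ is positive, then
\[
(\log F)''(\rho)\ge-C\big(1+b+\log(1/F(\rho))\big),\qquad0\le\rho\le1/2 .
\]
\end{lemma}
\begin{proof}
Encode the bits as signs. Consider a rectangle $\mathcal A\times\mathcal B\subseteq\{\pm1\}^n\times\{\pm1\}^n$ of uniform measure $\xi>0$, and put $\kappa=1+\log(1/\xi)$. Both sides have measure at least $e^{-\kappa}$. Let $x$ and $y$ be independent and uniform on $\mathcal A$ and $\mathcal B$. We first show that
\begin{equation}\label{eq:var}
\Var\langle x,y\rangle\ge n-C\kappa .
\end{equation}

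Let $\bar x=\E x$. Jensen's inequality and $\cosh z\le e^{z^2/2}$ give
\[
e^{\|\bar x\|^2}\le\E e^{\langle\bar x,x\rangle}\le e^{\kappa+\|\bar x\|^2/2},
\]
so $\|\bar x\|^2\le2\kappa$. Write the covariance matrices of $x$ and $y$ as $I+E$ and $I+E'$. Then $\tr E=-\|\bar x\|^2\ge-2\kappa$, and likewise for $E'$.

Conditioning on $\mathcal A$ multiplies probabilities by at most $e^\kappa$. Integrate the resulting Hanson-Wright tail bound, capped at one, and use $|\bar x^\top H\bar x|\le2\kappa$. For every symmetric $H$ of operator norm at most one, this gives
\begin{equation}\label{eq:hw}
|\tr(HE)|\le C\big(\|H\|_F\sqrt\kappa+\kappa\big).
\end{equation}
The same holds for $E'$.

Split $E=E_+-E_-$ into its positive and negative parts, and split $E'$ in the same way. Since $I+E$ is positive semidefinite, $E_-$ has operator norm at most one. Taking $H=E_-$ in \eqref{eq:hw} gives $\|E_-\|_F\le C\sqrt\kappa$, and similarly $\|E'_-\|_F\le C\sqrt\kappa$. Next take $H=QE'_-Q$, where $Q$ is the orthogonal projection onto the range of $E_+$. This gives $\tr(E_+E'_-)\le C\kappa$. By symmetry $\tr(E_-E'_+)\le C\kappa$, so $\tr(EE')\ge-C\kappa$. Therefore
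\[
\Var\langle x,y\rangle\ge\E\,y^\top(I+E)y\ge\tr\big((I+E)(I+E')\big)\ge n-C\kappa ,
\]
which is \eqref{eq:var}.

At correlation $s$ the rectangle has probability $\xi(s)=\xi\,\E\prod_j(1+sx_jy_j)$. Thus $\xi'(0)=\xi\,\E\langle x,y\rangle$ and $\xi''(0)=\xi\,(\E\langle x,y\rangle^2-n)$. By \eqref{eq:var},
\begin{equation}\label{eq:rect}
\xi''(0)\ge\frac{\xi'(0)^2}{\xi}-C\xi\big(1+\log(1/\xi)\big).
\end{equation}

Now fix $\rho\in[0,1/2]$. Independently for each pair, set both bits equal to a common fair bit with probability $\rho$, and add these choices and values to the seed. Give the remaining pairs correlation $s$. The overall correlation is $\rho+(1-\rho)s$. Given the enlarged seed, the accepted values of the remaining pairs form a disjoint union of at most $2^b$ rectangles. Hence
\[
\Psi(s):=F(\rho+(1-\rho)s)=\E\sum_{j\le2^b}\xi_j(s),
\]
where empty rectangles contribute zero. Sum \eqref{eq:rect} over the rectangles and average over the seed. Apply the Cauchy-Schwarz inequality to the first term and the concavity of $z\log(1/z)$ to the second. This gives
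\[
\Psi''(0)\ge\frac{\Psi'(0)^2}{\Psi(0)}-C\,\Psi(0)\Big(1+\log\frac{2^b}{\Psi(0)}\Big).
\]
Since $(\log\Psi)''(0)=(1-\rho)^2(\log F)''(\rho)$ and $(1-\rho)^2\ge1/4$, the lemma follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{bh} Y. Benjamini and Y. Hochberg, ``Controlling the false discovery rate: A practical and powerful approach to multiple testing,'' \emph{J. Roy. Statist. Soc. B}, vol.~57, pp.~289--300, 1995.
\bibitem{qute} A. Ramdas, J. Chen, M. Wainwright, and M. Jordan, ``QuTE: Decentralized multiple testing on sensor networks with false discovery rate control,'' in \emph{IEEE Conf. Decision and Control}, 2017.
\bibitem{px} M. Pournaderi and Y. Xiang, ``Communication-efficient distributed multiple testing for large-scale inference,'' in \emph{IEEE Int. Symp. Information Theory}, 2022, arXiv:2201.13008.
\bibitem{saf} M. Pournaderi and Y. Xiang, ``Sample-and-forward: Communication-efficient control of the false discovery rate in networks,'' arXiv:2210.02555.
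\bibitem{px2} M. Pournaderi and Y. Xiang, ``On large-scale multiple testing over networks: An asymptotic approach,'' arXiv:2211.16059.
\bibitem{p26} M. Pournaderi, ``Finite-sample FDR control for greedy aggregation over networks,'' arXiv:2609.14170.
\bibitem{savitski} M. Savitski, M. Wilhelm, H. Hahne, B. Kuster, and M. Bantscheff, ``A scalable approach for protein false discovery rate estimation in large proteomic data sets,'' \emph{Mol. Cell. Proteomics}, vol.~14, 2015.
\bibitem{su} W. Su, J. Qian, and L. Liu, ``Communication-efficient false discovery rate control via knockoff aggregation,'' arXiv:1506.05446.
\bibitem{fm} P. Flajolet and G. N. Martin, ``Probabilistic counting algorithms for data base applications,'' \emph{J. Comput. Syst. Sci.}, vol.~31, 1985.
\bibitem{cohen} E. Cohen, ``Size-estimation framework with applications to transitive closure and reachability,'' \emph{J. Comput. Syst. Sci.}, vol.~55, 1997.
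\bibitem{bglwz} V. Braverman, E. Grigorescu, H. Lang, D. Woodruff, and S. Zhou, ``Nearly optimal distinct elements and heavy hitters on sliding windows,'' in \emph{APPROX/RANDOM}, 2018.
\bibitem{giles} M. Giles, ``Multilevel Monte Carlo path simulation,'' \emph{Operations Research}, vol.~56, 2008.
\bibitem{mwy} M. Molinaro, D. Woodruff, and G. Yaroslavtsev, ``Beating the direct sum theorem in communication complexity with implications for sketching,'' in \emph{SODA}, 2013.
\bibitem{iw} P. Indyk and D. Woodruff, ``Tight lower bounds for the distinct elements problem,'' in \emph{FOCS}, 2003.
\bibitem{hlps} U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, ``Communication complexity of estimating correlations,'' in \emph{STOC}, 2019.
\bibitem{br} M. Braverman and A. Rao, ``Information equals amortized communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{grw} C. Genovese, K. Roeder, and L. Wasserman, ``False discovery control with p-value weighting,'' \emph{Biometrika}, vol.~93, 2006.
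\bibitem{cr} A. Chakrabarti and O. Regev, ``An optimal lower bound on the communication complexity of gap-Hamming-distance,'' \emph{SIAM J. Comput.}, vol.~41, 2012.
\bibitem{sherstov} A. Sherstov, ``The communication complexity of gap Hamming distance,'' \emph{Theory of Computing}, vol.~8, 2012.
\bibitem{vidick} T. Vidick, ``A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the gap-Hamming-distance problem,'' \emph{Chicago J. Theoret. Comput. Sci.}, 2012.
\bibitem{rv} M. Rudelson and R. Vershynin, ``Hanson-Wright inequality and sub-gaussian concentration,'' \emph{Electron. Commun. Probab.}, vol.~18, 2013.
\end{thebibliography}
\end{document}
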